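\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\dens}{\mathbf p}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Large deviation results for arbitrary sums\\ conditioned on a regular light-tailed sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(X_i,Y_i)_{i\le N}$ be independent pairs, with sums $S$ and $T$. The law of $T$ given $S$ describes many combinatorial and microcanonical models. We suppose that the $X_i$ are centered, uniformly aperiodic random vectors with exponentially bounded densities (lattice or continuous), and we make no assumption on the real variables $Y_i$. For $\log N\le v\le cN$, we show that there is a vector $\beta$ such that the tails of $T$ given $S=0$ and those of the unconditioned sum $T-\beta\cdot S$, both increased by $e^{-v}$, agree within a factor $\exp(C(\delta^{1/3}+\delta))$, where $\delta=v^2\log^2(N/v)/N$. This order is optimal for every such $v$. Hence the conditioning can be removed from exact tail asymptotics at speeds $o(\sqrt N/\log N)$, and from logarithmic ones at all speeds $o(N)$. Under a third moment condition, $\beta$ is the least squares coefficient. As an application, we compute the Gaussian, transitional and maximal jump rate functions for the upper tail of the cost of linear probing in almost full hash tables.
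\end{abstract}

\section{Introduction}

Random allocations, random forests, spacings and microcanonical ensembles can all be described by independent variables conditioned on the value of their sum. An additive statistic of such a model has the law of $T=Y_1+\dots+Y_N$ given $S=X_1+\dots+X_N$, where the pairs $(X_i,Y_i)$ are independent. Limit laws were found by Le Cam \cite{LeCam} in 1958 for spacings, by H\'ajek \cite{Hajek} in 1960 for sampling, by Holst \cite{Holst} in 1981 for exponential families, and by Janson \cite{Janson1} in 2001 for triangular arrays. In the Gaussian case, the conditioning amounts to replacing $Y_i$ by its residual in the linear regression on $X_i$. Berry--Esseen bounds are given in \cite{QR,KLPBE}.

Less is known about large deviations. Gamboa, Klein and Prieur \cite{GKP} proved large and moderate deviation principles when $Y_i$ has exponential moments. Without Cram\'er's condition, the results known to us concern particular schemes or statistics; see Kolodzei \cite{Kolodzei} and Mirakhmedov \cite{Mir}. Klein, Lagnoux and Petit asked in \cite{KLP16} for a general theorem in Janson's setting when the Laplace transform is infinite. They solved the case of hashing with linear probing at a fixed load \cite{KLPhash}. In \cite{KLP}, with the same models in view, they found the Gaussian range, the maximal jump range and the transition for \emph{unconditioned} semiexponential arrays.

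In the present paper, we answer this question at all speeds $o(N)$, for conditioning variables that are light-tailed and aperiodic in the sense of (H1) and (H2) below. We do not evaluate the conditional probabilities directly. We compare them with those of
\[
T-\beta\cdot S=\sum_{i=1}^N(Y_i-\beta\cdot X_i),
\]
a sum of independent variables to which the classical theory applies. Suppose that the $X_i$ are centered and that the probabilities under study are of order $e^{-v}$. There are three ranges.
\begin{description}
\item[Exact range] If $v\ll\sqrt N/\log N$, then, for a suitable $\beta$,
\[
\PP(T\ge x\mid S=0)\sim\PP(T-\beta\cdot S\ge x).
\]
\item[Logarithmic range] If $1\ll v\ll N$, the logarithms of the two sides are equivalent, for a suitable $\beta$.
\item[Macroscopic range] If $v$ is of order $N$, it may happen that no $\beta$ gives even the right exponents.
\end{description}

The main contribution is a nonasymptotic inequality that contains the first two statements, together with a matching lower bound. The $Y_i$ need no moments, no regularity of their tails and no common law. A second contribution is a sharper bound for the ordinary regression coefficient under a third moment condition. It carries the three theorems of \cite{KLP} over to conditioned sums, and it gives deviation results for hashing when the load tends to one.

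The proof separates bounded and exceptional summands, as in Kolmogorov's uniform limit theorem \cite{Kolmogorov}. The vector $\beta$ minimizes a truncated quadratic loss of the kind used in robust statistics \cite{Huber}. The bounded summands are handled by Cram\'er's tilting, and the remaining errors by a form of the Kolmogorov--Rogozin inequality \cite{Rogozin} with relative error.

Section \ref{sec:main} states the results and Section \ref{sec:proofs} proves them. Section \ref{sec:assump} discusses the assumptions, and Section \ref{sec:hash} treats hashing.

\section{Main results}\label{sec:main}

Fix $d\ge1$ and $A\ge1$. Let $\Gamma=\Gamma_1\times\dots\times\Gamma_d$, where each $\Gamma_j$ is either $\sigma_j^{-1}\Z$ with $\sigma_j\ge1$, or $\R$, in which case $\sigma_j=\infty$. Each point of $\sigma_j^{-1}\Z$ gets mass $\sigma_j^{-1}$, and $\R$ gets Lebesgue measure. The product measure, on $\Gamma$ or on one of its cosets, is written $dx$. Put $\Gamma^*=\{t\in\R^d:|t_j|\le\pi\sigma_j\text{ for all }j\}$. A random vector $X$ is \emph{$A$-regular} if:
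\begin{description}
\item[(H1)] $X$ has a density $f$ on a coset of $\Gamma$, and $f(x)\le Ae^{-|x-\E X|/A}$;
\item[(H2)] $|\E e^{it\cdot X}|\le1-\min(1,|t|^2)/A$ for all $t\in\Gamma^*$.
\end{description}

Throughout, $N\ge3$, the pairs $(X_i,Y_i)\in\R^d\times\R$, $1\le i\le N$, are independent, the $X_i$ are centered and $A$-regular, and $S=\sum X_i$ takes its values in $\Gamma$. We put $T=\sum Y_i$. The letters $c,C$ denote positive constants that depend only on $d$ and $A$. For an event $E$, set
\[
\dens(E;S=k)=\int_{x_1+\dots+x_N=k}\PP(E\mid X_1=x_1,\dots,X_N=x_N)\prod_{i=1}^Nf_i(x_i)\,dx_1\cdots dx_{N-1}.
\]
We omit $E$ if it is the sure event. Then $\PP(E\mid S=0)=\dens(E;S=0)/\dens(S=0)$, which in the lattice case is the elementary conditional probability. Define
\[
d_v(\beta)=\sup_H\left|\log\frac{\PP(T\in H\mid S=0)+e^{-v}}{\PP(T-\beta\cdot S\in H)+e^{-v}}\right|
\qquad\text{and}\qquad
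\delta=\frac{v^2\log^2(N/v)}{N},
\]
where $H$ ranges over all half-lines. Note that $d_v(\beta)$ is nondecreasing in $v$.

\begin{thm}[Arbitrary summands]\label{thm:main}
If $\log N\le v\le cN$, there exists $\beta\in\R^d$, depending on $v$ and on the laws of the pairs, such that
\[
d_v(\beta)\le C(\delta^{1/3}+\delta).
\]
\end{thm}

\begin{thm}[Optimality]\label{thm:opt}
Let $d=1$ and $\Gamma=\Z$. There are absolute constants $A_0$ and $c$ with the following property. If $\log N\le v\le cN$, there exist i.i.d.\ pairs, with $X_i$ $A_0$-regular and $Y_i\in\{0,1\}$, such that $d_v(\beta)\ge c(\delta^{1/3}+\delta)$ for every $\beta\in\R$.
\end{thm}

\begin{thm}[Three moments]\label{thm:ls}
Suppose that $\E|Y_i|^3<\infty$. Let $\beta=\Cov(S)^{-1}\Cov(S,T)$ and $Z_i=Y_i-\E Y_i-\beta\cdot X_i$, and assume:
\begin{description}
\item[(H3)] $N^{-1}\sum\E|Z_i|^3\le A\,(N^{-1}\sum\E Z_i^2)^{3/2}$.
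\end{description}
Then, for $\log N\le v\le cN$,
\[
d_v(\beta)\le C\Big(\sqrt{v/N}+v^2/N\Big).
\]
\end{thm}

Consider now triangular arrays: $N\to\infty$, while $d$ and $A$ are fixed. The group $\Gamma$ and the laws may vary with $N$.

\begin{cor}\label{cor:ranges}
Let $v_N\to\infty$ and $v_N=o(N)$. There are vectors $\beta_N$ such that, for each fixed $L$, uniformly over the half-lines $H$ for which one of the two probabilities below is at least $e^{-Lv_N}$,
\[
\log\PP(T\in H\mid S=0)=\log\PP(T-\beta_N\cdot S\in H)+o(v_N).
\]
If $v_N=o(\sqrt N/\log N)$, the error is $o(1)$. Under {\rm(H3)}, one may take the least squares coefficient, and the error is $o(1)$ as soon as $v_N=o(\sqrt N)$.
\end{cor}

To illustrate this, we recall a consequence of \cite[Theorems 1--3]{KLP}. Let $0<b<1$, $q>0$ and $\alpha>1/2$. Let $Z^{(N)}$ be centered, with $\sup_N\E|Z^{(N)}|^3<\infty$ and $\Var Z^{(N)}\to\tau^2>0$. Suppose that
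\begin{equation}\label{eq:semiexp}
\log\PP(Z^{(N)}\ge y_N)\sim-qy_N^b\qquad\text{whenever $y_N\to\infty$ and $y_N=O(N^\alpha)$.}
\end{equation}
Put $\nu=\min(2\alpha-1,\alpha b)$. Then the sum $U_N$ of $N$ independent copies of $Z^{(N)}$ satisfies, for $y>0$,
\begin{equation}\label{eq:KLP}
-\frac{\log\PP(U_N\ge N^\alpha y)}{N^\nu}\to I_\alpha(y)=
\begin{cases}
y^2/(2\tau^2)&\text{if }\alpha<\frac1{2-b},\\[1mm]
\min\limits_{0\le\theta\le1}\Big\{q(\theta y)^b+\frac{(1-\theta)^2y^2}{2\tau^2}\Big\}&\text{if }\alpha=\frac1{2-b},\\[1mm]
qy^b&\text{if }\alpha>\frac1{2-b}.
\end{cases}
\end{equation}

\begin{cor}[Semiexponential arrays]\label{cor:semi}
Let the pairs be i.i.d.\ in each row. Suppose that $Y_1$ is centered, has bounded third absolute moments and satisfies \eqref{eq:semiexp}, and that the variance of its least squares residual tends to $\tau^2>0$. If $1/2<\alpha<1/b$, then, for all $y>0$,
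\[
N^{-\nu}\log\PP(T\ge N^\alpha y\mid S=0)\to-I_\alpha(y).
\]
\end{cor}

\section{Proofs}\label{sec:proofs}

We write $\bar\Phi$ for the standard Gaussian tail. Since $N\ge3$, taking $c$ small in the condition $\log N\le v\le cN$ makes both $v$ and $N/v$ as large as we wish.

\subsection{Preliminary estimates}

An $A$-regular vector satisfies $\E e^{|X-\E X|/(2A)}\le C$ and $\Cov X\ge(2/A)\mathrm{Id}$.

\begin{lem}\label{lem:stable}
There are $\eta\in(0,1/(8A)]$ and $A'\ge A$, depending only on $d$ and $A$, with the following property. Let $X$ be $A$-regular under $\PP$, and let $g=d\QQ/d\PP$ satisfy $g\le2e^{|X-\E X|/(2A)}$ and $\E|g-1|\le2\eta$. Then $X$ is $A'$-regular under $\QQ$. This applies to $\QQ=\PP(\cdot\mid G)$ if $\PP(G^c)\le\eta$.
\end{lem}

\begin{proof}
Condition (H1) is clear. By the Cauchy--Schwarz inequality, the covariance matrix changes by $O(\sqrt\eta)$. Taylor's formula then gives (H2) for $|t|\le t_0$, where $t_0\in(0,1]$ does not depend on the small number $\eta$. For $|t|>t_0$, the new characteristic function has modulus at most $1-t_0^2/A+2\eta$.
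\end{proof}

In the next lemma and in Section \ref{sec:bounded}, we consider $n\ge2$ independent centered pairs $(X_i,Z_i)$, with $X_i$ $A$-regular, and we put
\[
S=\sum X_i,\quad U=\sum Z_i,\quad\Sigma=\Cov S,\quad V=\Var U,\quad B=\sqrt{(2\pi)^d\det\Sigma}\asymp n^{d/2}.
\]
The lemma is a variant of the bounds in \cite{QR,KLPBE}, and is proved by the same Fourier method.

\begin{lem}\label{lem:BE}
We have $B\,\dens(S=k)\le C$ for all $k$. If $S\in\Gamma$, then $B\,\dens(S=0)=1+O(n^{-1/2})$. If moreover $V>0$ and $\rho^2=|\Sigma^{-1/2}\Cov(S,U)|^2/V\le1/2$, then
\[
\sup_y\Big|B\,\dens(U\ge y;S=0)-\bar\Phi\Big(\frac y{\sqrt{V(1-\rho^2)}}\Big)\Big|\le C\lambda,
\qquad\lambda=\frac1{\sqrt n}+\frac{\sum\E|Z_i|^3}{V^{3/2}}.
\]
\end{lem}

\begin{proof}
The second claim follows from the third, by taking independent signs for the $Z_i$ and letting $y\to-\infty$. We may assume $V=1$. Put $W_j=(\Sigma^{-1/2}X_j,Z_j)$, so that $\sum\E|W_j|^3\le C\lambda$. For $u=(s,t)$ with $s\in\Sigma^{1/2}\Gamma^*$, let $\varphi_j(u)=\E e^{iu\cdot W_j}$ and $\varphi=\prod\varphi_j$. We have
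\begin{equation}\label{eq:fourier}
\int|\varphi_j(s,t)|^2ds\le Cn^{d/2},\qquad\sum_j\big(1-|\varphi_j(s,t)|^2\big)\ge c\min(n,|s|^2)-t^2.
\end{equation}
The first bound comes from Plancherel's formula and (H1). The second comes from (H2) and the inequality $1-\cos(x+x')\le2(1-\cos x)+2(1-\cos x')$. When $|s|>\sqrt n$, we integrate two factors by the Cauchy--Schwarz inequality and bound the others uniformly. This gives $\int|\varphi(s,0)|ds\le C$, whence the first claim. For the third claim we may therefore assume that $\lambda$ is small.

The measure $B\,\dens(U\in\cdot\,;S=0)$ has Fourier transform $\psi(t)=(2\pi)^{-d/2}\int\varphi(s,t)ds$. Let $g_j$ be the centered Gaussian characteristic function with the covariance of $W_j$, and $g=\prod g_j$. Then
\[
\varphi-g=\sum_j(\varphi_j-g_j)\prod_{i<j}\varphi_i\prod_{i>j}g_i .
\]
Taylor's formula gives $|\partial_t^l(\varphi_j-g_j)|\le C|u|^{3-l}\E|W_j|^3$ for $l=0,1$, and $|\partial_t\varphi_j|,|\partial_tg_j|\le|u|\E|W_j|^2$. Also, $|\varphi_j|$ and $g_j$ are at most $\exp(-\frac12\E(u\cdot W_j)^2+C|u|^3\E|W_j|^3)$. The eigenvalues of $\sum\Cov W_j$ are at least $1/4$, and $\E|W_j|^2\le C\lambda^{2/3}$. So, for $|u|\le c'/\lambda$ with $c'$ small, every mixed product with at most two indices omitted is bounded by $e^{-c|u|^2}$. In this region,
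\[
|\varphi-g|+|\partial_t(\varphi-g)|\le C\lambda e^{-c|u|^2}.
\]
Now let $|t|\le c''/\lambda$, with $c''$ much smaller than $c'$. Since also $|\partial_t\varphi_j|\le\E|Z_j|$, we have $\sum|\partial_t\varphi_j|\le C\min(|u|,\sqrt n)$. By \eqref{eq:fourier} and $1/\lambda\le\sqrt n$, the integral of $|\varphi|+|\partial_t\varphi|$ over $|s|\ge c'/(2\lambda)$ is at most $Ce^{-c/\lambda^2}$. The same holds for $g$. Hence $\psi(t)-e^{-(1-\rho^2)t^2/2}$ and its derivative are $O(\lambda e^{-ct^2})$ for $|t|\le c''/\lambda$. We conclude by applying Esseen's smoothing inequality \cite[XVI.3]{Feller} to $\psi/\psi(0)$.
\end{proof}

The last lemma is the Kolmogorov--Rogozin inequality with relative error. It combines symmetrization with the chain argument for the Littlewood--Offord problem \cite{Erdos,Lubell}.

\begin{lem}\label{lem:KR}
Let $Z_i$ be finitely many independent real variables, with independent copies $Z_i'$, and suppose that $\sum\E\min(1,(Z_i-Z_i')^2)\ge K$. If $1\le v\le cK$, then the function $H(x)=\PP(\sum Z_i\ge x)+e^{-4v}$ satisfies
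\[
H(x)\le e^{C\sqrt{v/K}}H(x+1)\qquad\text{for all }x\in\R.
\]
\end{lem}

\begin{proof}
Given the unordered pairs $\{Z_i,Z_i'\}$, the sum $U=\sum Z_i$ is a constant plus $\sum\pm d_i$, with independent uniform signs and $d_i=|Z_i-Z_i'|/2$. Outside an event of probability $e^{-cK}$, we have $\sum\min(1,d_i^2)\ge K/8$. We can then form at least $cK$ disjoint blocks with $\sum d_i^2\ge1$ in each. The sum over a block is symmetric, and by the Paley--Zygmund inequality it has modulus at least $1/2$ with probability at least $3/16$. Outside another event of probability $e^{-cK}$, we can select $k=\lceil c'K\rceil$ blocks for which this happens. Condition on everything except the signs of these $k$ block sums.

Generate the signs by ordering the blocks uniformly at random and making the first $M$ positive, where $M\sim\mathrm{Bin}(k,1/2)$. Given the order, $U$ is an increasing function of $M$ with increments at least $1$. So there is a $j$ such that $\{U\ge x\}=\{M\ge j\}$ and $\{x\le U<x+1\}\subset\{M=j\}$.

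If $j>k/2+2\sqrt{kv}$, then $\PP(M=j)\le Ck^{-1/2}e^{-4v}$. Otherwise $\PP(M=i+1)/\PP(M=i)\ge1-C\sqrt{v/k}$ for $j\le i\le j+\sqrt{k/v}$, so that $\PP(M=j)\le C\sqrt{v/k}\,\PP(M\ge j)$. We average, and use $e^{-cK}\le CK^{-1/2}e^{-4v}$, to obtain $H(x)-H(x+1)\le C\sqrt{v/K}\,H(x)$.
\end{proof}

\subsection{Bounded summands}\label{sec:bounded}

\begin{prop}\label{prop:bounded}
There is $c_0=c_0(d,A)>0$ with the following property. Suppose that $|Z_i|\le2$. Let $k$ belong to the coset that carries $S$, and let $v,\ell\ge1$ and $\Delta$ satisfy:
\begin{description}
\item[(B1)] $|k|+|\Cov(S,U)|+\ell\sqrt{vV}\le\Delta$;
\item[(B2)] $1+\Delta^2/n\le c_0\min(v,V)$;
\item[(B3)] $\sum\E[Z_i^2e^{|X_i|/\ell}]\le4V$.
\end{description}
Put $p(y)=B\,\dens(U\ge y;S=k)$, $P(y)=\PP(U\ge y)$ and $\varepsilon=\Delta^2/n+\sqrt{v/n}$. Then, for all $y$,
\begin{equation}\label{eq:bounded}
e^{-C\varepsilon}\big(P(y)-C\omega(y)\big)\le p(y)\le e^{C\varepsilon}\big(P(y)+C\omega(y)\big),
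\end{equation}
where $\omega(y)=\E e^{-c|U-y|}+e^{-6v}$. If $V\ge v/c_0$, then \eqref{eq:bounded} also holds with $\omega(y)=\gamma P(y)+e^{-6v}$, where $\gamma=V^{-1}\sum\E|Z_i|^3\le2$.
\end{prop}

\begin{proof}
We choose a large constant $C_1$, then a small $c_1$, and finally a much smaller $c_0$. Put
\[
r=C_1\Delta/n,\qquad\theta_*=\min\big(c_1,20\sqrt{v/V}\big),\qquad y_*=\theta_*V/4.
\]
By (B1) and (B2), we have $\ell\le\Delta$, $r\ell\le C_1c_0$, $v\le c_0n$ and $V\ge1/c_0$.

\emph{Step 1: tilting.} For $|s|\le r$ and $0\le\theta\le\theta_*$, let $\Lambda(s,\theta)=\log\E e^{s\cdot S+\theta U}$, and let $\QQ_{s,\theta}$ be the tilted measure. The density of the $i$th pair is at most $2e^{r|X_i|}$, and the $X_i$ are $A'$-regular under $\QQ_{s,\theta}$ by Lemma \ref{lem:stable}. Third derivatives of $\Lambda$ are sums of centered third moments. So (B3) and the Cauchy--Schwarz inequality give
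\[
|\Lambda_{sss}|\le Cn,\quad|\Lambda_{ss\theta}|\le C\sqrt{nV},\quad|\Lambda_{s\theta\theta}|\le C\ell V,\quad|\Lambda_{\theta\theta\theta}|\le CV.
\]
We integrate from the origin, using $V\le4n$ and $\theta_*\ell V\le20\Delta$:
\begin{equation}\label{eq:hessian}
\Lambda_{ss}=\Sigma+O(n\varepsilon),\qquad V/2\le\Lambda_{\theta\theta}\le2V,\qquad|\Lambda_{s\theta}|\le C\Delta.
\end{equation}
Also $cn\,\mathrm{Id}\le\Lambda_{ss}\le Cn\,\mathrm{Id}$ and $|\Lambda_s(0,\theta)|\le C\Delta$, with constants that do not depend on $C_1$. Under each tilted measure, the quantities of Lemma \ref{lem:BE} thus satisfy $B_\QQ=Be^{O(\varepsilon)}$ and $\rho^2\le C\Delta^2/(nV)\le1/2$.

\emph{Step 2: the saddle point.} Fix $y\le y_*$, and let $\theta(s)$ minimize $\Lambda(s,\theta)-\theta y$ over $[0,\theta_*]$. By \eqref{eq:hessian} and (B2),
\[
\Lambda_\theta(s,\theta_*)\ge\theta_*V/2-C\Delta^2/n>y_*.
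\]
So at $(s,\theta(s))$ either $\Lambda_\theta=y$, or $\theta(s)=0$ and $\Lambda_\theta>y$. The function $\theta(\cdot)$ is $C\Delta/V$-Lipschitz, and $y_+/(2V)\le\theta(0)\le2y_+/V$. Let
\[
G(s)=\Lambda(s,\theta(s))-\theta(s)y-s\cdot k.
\]
Since $\rho^2\le1/2$, the function $\Lambda(s,\theta)-cn|s|^2$ is jointly convex, so $G(s)-cn|s|^2$ is convex. Moreover $|\nabla G(0)|\le C\Delta$. If $C_1$ is large, $G$ therefore has an interior minimum $s_0$. At this point,
\[
\Lambda_s(s_0,\theta(s_0))=k,\qquad0\le G(0)-G(s_0)\le C\Delta^2/n.
\]

\emph{Step 3: comparison for $y\le y_*$.} Let $\Psi(z)=e^{z_+^2/2}\bar\Phi(z)$. Then $\Psi(z)\asymp1/(1+z_+)$ and $|(\log\Psi)'(z)|\le C/(1+|z|)$. With derivatives taken at $(s,\theta(s))$, put
\[
z(s)=\theta(s)\Lambda_{\theta\theta}^{1/2}+(y-\Lambda_\theta)\Lambda_{\theta\theta}^{-1/2}.
\]
At most one of the two terms is nonzero. Along the segment $[0,s_0]$, the derivative of $\log\Lambda_{\theta\theta}$ is $O(\ell+\Delta/V)=O(\Delta)$, so that of $z$ is $O(\Delta(1+|z|))$. Hence $\Psi(z(s_0))=\Psi(z(0))e^{O(\varepsilon)}$.

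Under $\QQ=\QQ_{s_0,\theta(s_0)}$, the mean of $S$ is $k$. We integrate the function $u\mapsto e^{-\theta(s_0)(u-y)}\ind_{u\ge y}$, whose total variation is at most $2$, against the estimate of Lemma \ref{lem:BE}. We do the same under $\QQ_{0,\theta(0)}$ with the usual Berry--Esseen bound. This yields
\[
p(y)=e^{G(s_0)}\frac B{B_\QQ}\big(\Psi(z')+O(\lambda)\big),\qquad P(y)=e^{G(0)}\big(\Psi(z(0))+O(\gamma/\sqrt V)\big),
\]
where $z'=z(s_0)(1-\rho^2)^{\pm1/2}$, so that $\Psi(z')=\Psi(z(s_0))e^{O(\varepsilon)}$. Next,
\[
\sum\E[|Z_i|^3e^{r|X_i|}]\le\gamma V+2\sum\E[Z_i^2(e^{r|X_i|}-1)]\le(\gamma+Cr\ell)V.
\]
Since $1/\Psi(z')\le C(1+\theta(s_0)\sqrt V)$, it follows that
\[
\frac\lambda{\Psi(z')}\le C\Big(\sqrt{v/n}+r\ell+\gamma\big(V^{-1/2}+\theta(s_0)\big)\Big).
\]
The relative error in $P(y)$ is at most $C\gamma(V^{-1/2}+\theta(0))$. Both are as small as we wish, by the choice of $c_1$ and $c_0$. As $r\ell\le C\varepsilon$ and $\theta(s_0)\le2y_+/V+C\varepsilon$, we obtain
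\begin{equation}\label{eq:core}
\Big|\log\frac{p(y)}{P(y)}\Big|\le C\varepsilon+C\gamma\,\frac{\sqrt V+y_+}V\qquad(y\le y_*).
\end{equation}
The same argument with $\theta=0$ and the second claim of Lemma \ref{lem:BE} gives $B\,\dens(S=k)=e^{O(\varepsilon)}$.

\emph{Step 4: the case $y>y_*$.} Take $\theta=\theta_*/8$. We have $\Lambda(0,\theta)\le\theta^2V\le\theta y/2$. The first claim of Lemma \ref{lem:BE}, under $\QQ_{0,\theta}$, then gives
\[
p(y)+P(y)\le Ce^{-\theta_*y/16}.
\]
If $\theta_*=20\sqrt{v/V}$, this is at most $Ce^{-6v}$. Together with \eqref{eq:core}, this proves the last assertion of the proposition. If $\theta_*=c_1$, then $y\ge\sqrt V$, and Jensen's inequality gives $\E e^{-c|U-y|}\ge e^{-2cy}$. So \eqref{eq:bounded} holds for $y>y_*$, with $c=c_1/32$.

\emph{Step 5: the case $y\le y_*$.} Suppose first that $y\ge0$. Under $\QQ_{0,\theta(0)}$, the mean of $U$ is $y$. By the Berry--Esseen bound, there is a constant $C'$ such that $[y-C',y]$ has tilted probability at least $V^{-1/2}$. Since $z(0)\ge cy/\sqrt V$,
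\[
\frac{\sqrt V+y}V\,P(y)\le\frac{Ce^{G(0)}}{\sqrt V}\le C\,\PP(|U-y|\le C')\le C\omega(y).
\]
So \eqref{eq:core} implies \eqref{eq:bounded}.

Let finally $y<0$. If $\varepsilon$ exceeds a small constant, \eqref{eq:core} suffices. Otherwise, apply the cases already proved to $-U$, and subtract from $B\,\dens(S=k)=1+O(\varepsilon)$. We get $p(y)=P(y)+O(\varepsilon+\omega(y))$. This gives \eqref{eq:bounded}, because $P(y)\ge P(0)\ge1/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (Arbitrary summands)}

We take $\eta$ and $A'$ from Lemma \ref{lem:stable}, and $c_0=c_0(d,A')$. Let $M$ be a large constant, fixed in Step 4, and put
\[
\kappa=M\max(1,\delta^{-2/3}),\qquad K=\kappa v.
\]
The constant $c$ of the theorem is chosen after $M$. Since $\kappa\delta\le M(1+\delta)$, the ratio $\kappa\delta/v$ is then as small as we wish, and so is $K/N\le\kappa\delta/v$.

\emph{Step 1: choice of $\beta$.} For $h>0$, $\beta\in\R^d$ and $a\in\R^N$, let
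\[
F(h,\beta,a)=\sum_{i=1}^N\min\Big\{\eta,\ \E\min\Big(1,\frac{(Y_i-a_i-\beta\cdot X_i)^2}{h^2}\Big)\Big\},\qquad F(h)=\inf_{\beta,a}F(h,\beta,a).
\]
We first note that
\begin{equation}\label{eq:coercive}
F(h,\beta,a)\le2K\ \text{ and }\ F(h,\beta',a')\le2K\quad\Longrightarrow\quad|\beta-\beta'|\le4Ah.
\end{equation}
Indeed, as $4K/\eta<N$, there is an index $i$ for which both expectations are less than $\eta$. Let $e$ be the unit vector in the direction of $\beta-\beta'$. With probability at least $1-2\eta$, the variable $e\cdot X_i$ lies within $2h/|\beta-\beta'|$ of a fixed point. Thus $|\E e^{ie\cdot X_i}|\ge1-4\eta-2h/|\beta-\beta'|$, and (H2) gives \eqref{eq:coercive}.

It suffices to prove the theorem after adding to the $Y_i$ independent variables uniform on $[0,\zeta]$, with constants independent of $\zeta\in(0,1]$. Indeed, the vector $\beta$ constructed below satisfies $F(h,\beta,a)=F(h)=K$. If $h_0$ is such that $F(h_0,0,0)<K$ for all $\zeta$, then $h\le h_0$, and $|\beta|\le4Ah_0$ by \eqref{eq:coercive}. Along a subsequence $\zeta\to0$, both laws converge weakly. The inequality passes to the limit at continuity points, and hence for all half-lines.

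After this smoothing, $F(h)=\eta N>K$ for small $h$. Also $F(h)\to0$ as $h\to\infty$, and $F$ is continuous because $F(h')\le F(h)\le(h'/h)^2F(h')$ for $h<h'$. Choose $h$ with $F(h)=K$, and rescale the $Y_i$ so that $h=1$. By \eqref{eq:coercive} and compactness, the infimum is attained at some $\beta\in\R^d$ and $a\in[-\infty,\infty]^N$. An infinite $a_i$ contributes $\eta$, so it may be replaced by $0$.

Put $Z_i=Y_i-a_i-\beta\cdot X_i$, $U=\sum Z_i$ and $I=\{i:\E\min(1,Z_i^2)<\eta\}$. Let $G_i=\{|Z_i|<1\}$ for $i\in I$, and $G_i=\emptyset$ otherwise. Then $\PP(G_i^c)\le\eta$ for $i\in I$, and
\begin{equation}\label{eq:sizes}
\sum\PP(G_i^c)\le K/\eta,\qquad\sum\E[Z_i^2;G_i]\le K,\qquad\sum\E\min(1,(Z_i-Z_i')^2)\ge K.
\end{equation}
The last bound, in which $Z_i'$ is an independent copy of $Z_i$, follows from minimality in each $a_i$. The quadratic function
\[
(\beta',a')\mapsto\sum_{i\in I}\Big(\E[(Y_i-a_i'-\beta'\cdot X_i)^2;G_i]+\PP(G_i^c)\Big)+\eta(N-|I|)
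\]
is at least $F(1,\beta',a')$, with equality at $(\beta,a)$. So its gradient vanishes there:
\begin{equation}\label{eq:normal}
\E[Z_i;G_i]=0\quad\text{for all }i,\qquad\sum\E[X_iZ_i;G_i]=0.
\end{equation}

\emph{Step 2: freezing the exceptional summands.} Let $J$ be the set of indices $i$ for which $G_i$ occurs. Let $\F$ be generated by $J$ and the pairs $(X_i,Y_i)$, $i\notin J$. Given $\F$, the pairs with $i\in J$ are independent with laws $\PP(\cdot\mid G_i)$, and their first components are $A'$-regular. With $m_i=\E[X_i\mid G_i]$, the constraint $S=0$ reads
\[
\sum_{i\in J}(X_i-m_i)=k,\qquad\text{where }k=-\sum_{i\notin J}X_i-\sum_{i\in J}m_i.
\]
For $\Omega\in\F$, we claim that
\begin{equation}\label{eq:atypical}
\PP(\Omega^c)\le Ce^{-(d+5)v}\quad\Longrightarrow\quad\PP(\Omega^c\mid S=0)\le Ce^{-5v}.
\end{equation}
If $J\ne\emptyset$, the conditional density of $S$ is at most $A'$. Moreover $\dens(J=\emptyset;S=0)\le A\eta^{|I|-1}\le A\eta^{N/2}$. Since $\dens(S=0)\ge cN^{-d/2}$ and $\log N\le v\le cN$, the claim follows.

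\emph{Step 3: checking the hypotheses of Proposition \ref{prop:bounded}.} Take $\ell=C_2\log(N/v)$, with $C_2$ so large that every centered $A'$-regular vector satisfies
\begin{equation}\label{eq:ell}
\E\big[(1+|X|^2)e^{|X|/\ell};|X|>\ell\big]\le\tfrac14(v/N)^2.
\end{equation}
By \eqref{eq:sizes}, $\sum\E[(1+|X_i|^2)e^{|X_i|/\ell};G_i^c]\le CK\ell^2$.

The vector $-k$ is the sum of the independent centered vectors $W_i=X_i\ind_{G_i^c}+m_i\ind_{G_i}$. For $i\in I$, we have $|m_i|^2\le C\E[|X_i|^2;G_i^c]$. Hence $\sum\E[|W_i|^2e^{|W_i|/\ell}]\le CK\ell^2$, and $\log\E e^{t\cdot k}\le CK\ell^2|t|^2$ for $|t|\le1/\ell$.

The conditional covariance of $S$ and $U$ is $D=\sum_{i\in I}\ind_{G_i}\E[X_iZ_i\mid G_i]$. This sum has independent bounded terms and variance $O(K)$, and it is centered by \eqref{eq:normal}.

As $K\ge v$, Chernoff's and Bernstein's inequalities give an event $\Omega\in\F$, with $\PP(\Omega^c)\le Ce^{-(d+5)v}$, on which
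\[
N-|J|\le CK,\qquad|k|\le C\ell\sqrt{Kv},\qquad|D|\le C\sqrt{Kv}.
\]
On $\Omega$, we also have $|J|\ge N/2$ and $\Cov(S\mid\F)=\Cov S+O(K\ell^2)$.

The conditional variance of $U$ is at most $2K$, but it may be too small for (B2). So we put
\[
\Delta=C_3\ell\sqrt{Kv},\qquad q=\big\lceil(1+2\Delta^2/N)/c_0\big\rceil,
\]
and we add to $U$ a sum $R$ of $q$ independent uniform signs. Since $\Delta^2/N\asymp\kappa\delta$, we have $q\le v$. On $\Omega$, attach one sign to each of the first $q$ variables $Z_i$ with $i\in J$. The resulting summands are conditionally centered and bounded by $2$, and their total variance $V$ lies in $[q,3K]$. Condition (B1) holds for a large constant $C_3$, and (B2) holds by the choice of $q$. By \eqref{eq:ell}, the sum in (B3) is at most $eV+v^2/N\le4V$.

\emph{Step 4: conclusion.} Apply Proposition \ref{prop:bounded} conditionally on $\F$, on the event $\Omega$. Here $\varepsilon=O(\kappa\delta)$. By the bound on $\Cov(S\mid\F)$ and Lemma \ref{lem:BE}, the conditional normalization $B$ equals $e^{O(\kappa\delta)}/\dens(S=0)$. We average over $\F$ and use \eqref{eq:atypical}:
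\begin{equation}\label{eq:averaged}
\PP(U+R\ge x\mid S=0)=e^{O(\kappa\delta)}\Big(\PP(U+R\ge x)+O\big(\E e^{-c|U+R-x|}+e^{-5v}\big)\Big).
\end{equation}
The implied constants do not depend on $M$.

Let $H(x)=\PP(U+R\ge x)+e^{-4v}$. By \eqref{eq:sizes} and Lemma \ref{lem:KR}, for all $j\in\Z$,
\[
H(x+j)=H(x)e^{O(|j|/\sqrt\kappa)},\qquad\PP(j\le U+R-x<j+1)\le C\kappa^{-1/2}H(x+j).
\]
If $M$ is large, summing over $j$ gives $\E e^{-c|U+R-x|}\le C\kappa^{-1/2}H(x)$. Also $e^{-5v}\le\kappa^{-1/2}H(x)$, since $\kappa\le N\le e^v$. For large $M$, \eqref{eq:averaged} therefore becomes
\[
\PP(U+R\ge x\mid S=0)+e^{-4v}=H(x)\,e^{O(\kappa\delta+\kappa^{-1/2})}.
\]
Finally, $\{U+R\ge x+q\}\subset\{U\ge x\}\subset\{U+R\ge x-q\}$, and $q/\sqrt\kappa=O(\kappa\delta+\kappa^{-1/2})$. So both $\PP(U\ge x\mid S=0)+e^{-4v}$ and $\PP(U\ge x)+e^{-4v}$ are equal to $H(x)e^{O(\kappa\delta+\kappa^{-1/2})}$. The same argument applies to $-U$. Since $U=T-\beta\cdot S-\sum a_i$,
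\[
d_v(\beta)\le d_{4v}(\beta)\le C(\kappa\delta+\kappa^{-1/2})\le CM(\delta^{1/3}+\delta).
\]
This proves Theorem \ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:opt} (Optimality)}

Let $K$ be a positive integer with $K/N$ small, and let $a=\lfloor\log(N/K)\rfloor$. Take independent variables $Y_i\sim\mathrm{Bernoulli}(K/N)$ and $B_i\sim\mathrm{Bin}(2,1/2)$, and put
\[
X_i=B_i-1+a(Y_i-K/N),\qquad S_0=\sum(B_i-1).
\]
Thus $S=S_0+a(T-K)\in\Z$. Since $K/N\le e^{-a}$, the $X_i$ are $A_0$-regular for an absolute constant $A_0$. We have
\[
\PP(T=j\mid S=0)=\PP(T=j)\frac{w(j)}{\E w(T)},\qquad w(j)=\frac{\PP(S_0=a(j-K))}{\PP(S_0=0)}.
\]
The function $w$ is nonincreasing in $|j-K|$. The product formula for binomial coefficients gives
\[
1-\frac{a^2(j-K)^2}N\le w(j)\le\exp\Big(-\frac{a^2(j-K)^2}{2N}\Big),\qquad1-\frac{a^2K}N\le\E w(T)\le1.
\]
Let $\delta_0$ be a small absolute constant.

\emph{Case $\delta\le\delta_0$.} Take $K=\lceil v\delta^{-2/3}\rceil\le N^{2/3}$. Then $a\asymp\log(N/v)$, and $a^2Kv/N\asymp\sqrt{v/K}\asymp\delta^{1/3}$. Let $j=K+\lceil c'\sqrt{Kv}\rceil$. As $K^{-1/2}\ge e^{-v/3}$, Stirling's formula gives $\PP(T=j)\ge e^{-v/2}$ if $c'$ is small. Also $w(j)\ge1/2$. Since $v$ is large,
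\[
\PP(T\ge j\mid S=0)\le\PP(T\ge j)\frac{w(j)}{\E w(T)}\le e^{-c\delta^{1/3}}\PP(T\ge j).
\]
This proves the claim for $\beta=0$.

From $j$ on, the ratios of successive conditional probabilities are at most $K/j$. Hence $\PP(T=j\mid S=0)\ge(1-K/j)\PP(T\ge j\mid S=0)$. So the function $x\mapsto\log(\PP(T\ge x\mid S=0)+e^{-v})$ has a jump of size at least $c\sqrt{v/K}$ at $j$. If $\beta\ne0$, Lemma \ref{lem:KR} applies to the variables $(Y_i-\beta X_i)/|\beta|$, with $N/4$ in place of $K$. It shows that the jumps of $\log(\PP(T-\beta S\ge x)+e^{-v})$ are at most $C\sqrt{v/N}$. Thus $2d_v(\beta)\ge c\sqrt{v/K}-C\sqrt{v/N}\ge c\delta^{1/3}$.

\emph{Case $\delta>\delta_0$.} Take $K=\lfloor v/8\rfloor$. Then $\PP(T=0)\ge e^{-v/4}$ and $a^2K^2/N\asymp\delta$. Recall that $\delta/v$ is small. We have $\PP(T\le0\mid S=0)\le e^{-c\delta}\PP(T\le0)$, which settles $\beta=0$. If $\beta\ne0$, then $T-\beta S=-\beta(S_0-aK)$ on $\{T=0\}$, so
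\[
\PP(T-\beta S<0)\ge\PP(T=0)\,\PP(S_0=aK+1)\ge ce^{-v/4}N^{-1/2}e^{-C\delta}\ge e^{-7v/8}.
\]
But $\PP(T<0\mid S=0)=0$. Hence $d_v(\beta)\ge v/8\ge c\delta$, and the proof is complete.

\subsection{Proof of Theorem \ref{thm:ls} (Three moments) and of the corollaries}

The theorem is trivial if all the $Z_i$ vanish. Otherwise, let $K=Mv$ with $M=\max(2/c_0,8(d+5))$, and rescale so that $\sum\E Z_i^2=K$. The number $\tau=\sqrt{K/N}$ is small, and (H3) reads $\sum\E|Z_i|^3\le A\tau K=AN\tau^3$.

Let $I=\{i:\PP(|Z_i|\ge1)\le\eta\}$, and define $U,G_i,J,\F,m_i,k$ as above. Markov's inequality gives $\sum\PP(G_i^c)\le C\tau K$, so \eqref{eq:atypical} still holds. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\sum\E[Z_i^2;G_i^c]\le C\tau K,\qquad\sum\E[e^{|X_i|/(6A)};G_i^c]\le C(N\tau^3)^{2/3}N^{1/3}=CK.
\end{equation}
Chernoff's inequality gives an event $\Omega\in\F$, with $\PP(\Omega^c)\le2e^{-(d+5)v}$, on which $N-|J|\le K/4$ and $\sum_{i\notin J}|X_i|\le CK$.

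For $i\in I$, conditioning on $G_i$ changes each first and second moment of $(X_i,Z_i)$ by $O(\E[1+|X_i|^2+Z_i^2;G_i^c])$. Moreover,
\[
\E Z_i^2-5\E[Z_i^2;G_i^c]\le\Var(Z_i\mid G_i)\le\min(1,2\E Z_i^2).
\]
Since $\Cov(S,U)=0$, it follows from \eqref{eq:holder} that, on $\Omega$,
\[
|k|+|\Cov(S,U\mid\F)|+\|\Cov(S\mid\F)-\Cov S\|\le CK,\qquad K/2\le V=\Var(U\mid\F)\le2K.
\]
For $i\in J$, let $(\tilde X_i,\tilde Z_i)$ be the pair recentered given $G_i$. Then $|\tilde Z_i|\le2$ and $\gamma\le C\tau$. For a large constant $\ell$, H\"older's inequality gives
\[
\sum_{i\in J}\E\big[\tilde Z_i^2(e^{|\tilde X_i|/\ell}-1)\mid G_i\big]\le C(N\tau^3)^{2/3}(N/\ell^3)^{1/3}=CK/\ell\le V.
\]
So (B1)--(B3) hold with $\Delta=CK$, and $V\ge v/c_0$. We apply the last assertion of Proposition \ref{prop:bounded} and average as in \eqref{eq:averaged}. With $\varepsilon=v^2/N+\sqrt{v/N}$, we get
\[
\PP(U\ge x\mid S=0)=e^{O(\varepsilon)}\big((1+O(\tau))\PP(U\ge x)+O(e^{-5v})\big),
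\]
and the same holds for $-U$. As $e^{-v}\le1/N$, this gives $d_v(\beta)\le d_{4v}(\beta)\le C\varepsilon$, which is Theorem \ref{thm:ls}.

\medskip

For Corollary \ref{cor:ranges}, apply Theorem \ref{thm:main} or \ref{thm:ls} with $v=L_Nv_N+\log N$, where $L_N\to\infty$ slowly. Then $d_v(\beta_N)$ is $o(v_N)$, or $o(1)$ in the smaller ranges, and $e^{d_v(\beta_N)-v}=o(e^{-Lv_N})$.

In Corollary \ref{cor:semi}, the least squares coefficient is bounded, so $\PP(|\beta\cdot X_1|\ge y)\le Ce^{-cy}$. The residual therefore satisfies \eqref{eq:semiexp} and, for large $N$ and a suitable $A$, (H3). Since $\nu<1$, the result follows from \eqref{eq:KLP} and Corollary \ref{cor:ranges}.

\section{About the assumptions}\label{sec:assump}

\paragraph{Fixed laws.} A law on $\Z^d$ with an exponential moment is $A$-regular for some $A$, unless it is carried by a coset of a proper subgroup. A law on $\R^d$ with an exponentially bounded density is always $A$-regular for some $A$. This covers the Poisson, geometric and subcritical Borel laws of the examples in \cite{Janson1}, and the exponential law of spacings. Conditioning on another value of $S$ reduces to our setting if an exponential tilt of the $X_i$ makes that value the mean and leaves them regular, because tilting does not change the conditional law.

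\paragraph{Grouping.} Theorem \ref{thm:main} asks nothing of the $Y_i$, so pairs may be added in groups until (H1) and (H2) hold. For example, throw $n$ balls into cells with probabilities $p_j$, and let $\lambda=\max(1,n\max p_j)$. The counts $\xi_j$ are independent Poisson variables conditioned on their sum. Group the cells so that each group has mean in $[\lambda,3\lambda)$. The group counts, centered and divided by $\sqrt\lambda$, are $A$-regular for an absolute $A$. Theorem \ref{thm:main} then applies to every statistic $\sum g_j(\xi_j)$, with absolute constants and with $N\asymp\min(n,1/\max p_j)$.

\paragraph{The tail of $X$.} The exponential moment cannot be dropped from Corollary \ref{cor:ranges}. Let $\xi_i$ be i.i.d.\ nonnegative integer-valued variables with an integer mean $\mu$ and no exponential moment. Put $X_i=\xi_i-\mu$ and $Y_i=\ind_{\xi_i>N\mu}$. Then $T=0$ on $\{S=0\}$. However, $\PP(T>0)=e^{-o(N)}$ along a subsequence, and $\PP(T-\beta S\ne0)\to1$ uniformly in $\beta\ne0$.

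\paragraph{The ranges.} By Theorem \ref{thm:opt}, the worst-case error $\inf_\beta d_v(\beta)$ is bounded away from zero when $v\asymp\sqrt N/\log N$, and it is of order $v$ when $v=cN$. So neither of the two thresholds in the introduction can be improved for arbitrary $Y_i$.

\section{Application: almost full hash tables}\label{sec:hash}

Insert $n$ keys with independent uniform addresses into a circular table of $m>n$ cells. Each key moves forward to the first free cell. Let $D_{m,n}$ be the total displacement. Its deviations are studied in \cite{KLPhash} for full tables and for loads $n/m$ that converge in $(0,1)$. When the load tends to one, the limit laws are known \cite{Janson2}; we obtain the upper deviations below.

\begin{thm}\label{thm:hash}
Suppose that $\epsilon=1-n/m\to0$ and $L=m\epsilon^2\to\infty$. Let $1/2<\alpha<2$ and $\nu=\min(2\alpha-1,\alpha/2)$. Then, for all $y>0$,
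\[
-\frac1{L^\nu}\log\PP\Big(D_{m,n}\ge\frac{n^2}{2(m-n)}+\frac{L^\alpha y}{\epsilon^3}\Big)\to
\begin{cases}
2y^2&\text{if }\alpha<2/3,\\
\min\limits_{0\le\theta\le1}\big\{\sqrt{8\theta y/3}+2(1-\theta)^2y^2\big\}&\text{if }\alpha=2/3,\\
\sqrt{8y/3}&\text{if }\alpha>2/3.
\end{cases}
\]
\end{thm}

At the transition, the minimum equals $2y^2$ exactly when $y\le(3/4)^{2/3}$.

Put $\mu=1-\epsilon$, and let $\xi_j$ be i.i.d.\ Poisson variables of mean $\mu$. Define
\[
W_k=\sum_{j=1}^k(\xi_j-1),\quad R_k=W_k-\min_{0\le j\le k}W_j,\quad\tau_r=\min\{k:W_k=-r\},\quad\mathcal A_r=\sum_{k\le\tau_r}R_k.
\]
The sequence $(\tau_r,\mathcal A_r)_{r\ge0}$ has i.i.d.\ increments, namely the lengths and the displacements of the blocks of an infinite table. Janson's representation \cite{Janson2} states that $D_{m,n}$ has the law of $\mathcal A_{m-n}$ given $\tau_{m-n}=m$.

We have $\E\tau_1=1/\epsilon$, so $\E\tau_{m-n}=m$. The $k$th increment of $R(R+1)$ has conditional mean $\mu^2-2\epsilon R_{k-1}$. Summing over a block gives $\E\mathcal A_1=\mu^2/(2\epsilon^2)$, so $\E\mathcal A_{m-n}=n^2/(2(m-n))$. From now on, $r=\lceil1/\epsilon\rceil$.

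\begin{lem}\label{lem:area}
As $\epsilon\to0$ and $y\to\infty$, we have $\log\PP(\epsilon^3\mathcal A_r\ge y)\sim-\sqrt{8y/3}$. Moreover, $\PP(\epsilon^3\mathcal A_r\ge y)\le Ce^{-\sqrt y}$ for all $y\ge0$ and all small $\epsilon$.
\end{lem}

\begin{proof}
Let $y\ge4$ and $j\ge1$. Put $t=\lfloor j\epsilon^{-2}\rfloor$ and $E_j=\{j-1<\epsilon^2\tau_r\le j,\ \epsilon^3\mathcal A_r\ge y\}$. Up to time $\tau_r$, we have $R_k\le W_k+r$. By the strong Markov property and Markov's inequality, given $E_j$, we have $\sum_{\tau_r<k\le t}(W_k+r)\ge-4\epsilon^{-3}$ with probability at least $1/2$. So
\[
\PP(E_j)\le2\,\PP\Big(\sum_{k\le t}(W_k+r)\ge(y-4)\epsilon^{-3}\Big).
\]
With $\lambda=2\epsilon/t$,
\[
\log\E\exp\Big(\lambda\sum_{k\le t}W_k\Big)=\sum_{i=1}^t\big(\mu(e^{\lambda i}-1)-\lambda i\big)\le-\big(\tfrac13-C\epsilon\big)j+C.
\]
Hence $\PP(E_j)\le C\exp(-2y/j-(\frac13-C\epsilon)j)$. The minimum of $2y/s+s/3$ over $s>0$ is $\sqrt{8y/3}$. Summing over $j$ gives both upper bounds.

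For the lower bound, fix $0<b<1/4$. Put $t=\lceil(1+b)\sqrt{6y}\,\epsilon^{-2}\rceil$ and $t'=\lfloor(1-b)t\rfloor-1$. Under $\QQ$, let the $\xi_j$, $j\le t$, be independent Poisson variables of means $1+\epsilon(1-2j/t)$. Then
\[
\E_\QQ W_k=\epsilon k\big(1-(k+1)/t\big)\ge b\epsilon k\qquad(k\le t').
\]
The process $\exp(-b\epsilon(W_k-\E_\QQ W_k)-b^2\epsilon^2k)$ is a $\QQ$-supermartingale. So $\QQ(\tau_r>t')\ge1-e^{-b}$. On this event, $\mathcal A_r\ge\sum_{k\le t'}W_k$. The mean of this sum is equivalent to $(1+b)^2(1-3b^2+2b^3)y\epsilon^{-3}$, and its standard deviation is $O(y^{3/4}\epsilon^{-3})$. It therefore exceeds $y\epsilon^{-3}$ with $\QQ$-probability tending to one. Finally, under $\QQ$, the variable $\log(d\QQ/d\PP)$ has variance $O(\sqrt y)$ and mean equivalent to $2\epsilon^2t/3\sim(1+b)\sqrt{8y/3}$. Thus
\[
\log\PP(\epsilon^3\mathcal A_r\ge y)\ge-(1+b+o(1))\sqrt{8y/3},
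\]
and we let $b\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hash}]
Divide the $m-n$ blocks into $N=\lfloor(m-n)/r\rfloor\sim L$ groups. All groups have $r$ blocks, except the last, which has between $r$ and $2r$. A group of $r'$ blocks defines a pair distributed as
\[
X=\epsilon^2(\tau_{r'}-\E\tau_{r'}),\qquad Y=\epsilon^3(\mathcal A_{r'}-\E\mathcal A_{r'}),
\]
with $\Gamma=\epsilon^2\Z$. By the hitting time theorem and Stirling's formula,
\[
\PP(\tau_{r'}=k)=\frac{r'}k\,\PP(W_k=-r')\le\frac{Cr'}{k^{3/2}}\,e^{-c(\epsilon k-r')^2/k}\le C\epsilon^2e^{-c\epsilon^2k}.
\]
This is (H1). Stirling's formula also gives $\PP(\tau_{r'}=k)\ge c\epsilon^2$ for $\epsilon^{-2}\le k\le3\epsilon^{-2}$. So the law of $\tau_{r'}$ dominates a fixed multiple of the uniform law on this interval, which gives (H2).

By Donsker's theorem, $(\epsilon^2\tau_r,\epsilon^3\mathcal A_r)$ converges in law to $(\tau,\int_0^\tau R_s\,ds)$. Here $B$ is a Brownian motion, $R$ is $B_s-s$ reflected at its minimum, and $\tau$ is the time at which $B_s-s$ hits $-1$. The tail bounds above give convergence of all moments. We have $\tau=1+B_\tau$, and It\^o's formula for $R^2$ yields
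\[
\int_0^\tau R_s\,ds=\frac12+B_\tau+\int_0^\tau\Big(R_s-\frac12\Big)dB_s.
\]
Hence $\E\int_0^\tau R_s\,ds=1/2$, and It\^o's formula for $R^3$ gives $\E\int_0^\tau R_s^2\,ds=1/2$. The stochastic integral is therefore uncorrelated with $\tau$, and has variance $1/4$.

The least squares coefficient $\beta$ is the same for all groups. We have just shown that $\beta\to1$, and that the residual $Z=Y-\beta X$ of a group of $r$ blocks has variance tending to $1/4$. Third moments are bounded for all groups, so (H3) holds. By Lemma \ref{lem:area} and (H1), $Z$ satisfies \eqref{eq:semiexp} with $b=1/2$ and $q=\sqrt{8/3}$.

Let $U$ be the unconditioned sum of the residuals of the $m-n$ blocks. Let $U_N$ and $U_{N+1}$ be the same sums over the first $Nr$ and $(N+1)r$ blocks. By independence and Chebyshev's inequality, for small $\epsilon$,
\[
\tfrac12\PP(U_N\ge x+1)\le\PP(U\ge x)\le2\,\PP(U_{N+1}\ge x-1).
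\]
Since $I_\alpha$ is continuous and $N\sim L$, \eqref{eq:KLP} gives the stated limits for $\PP(U\ge L^\alpha y)$. As $\nu<1$, Corollary \ref{cor:ranges} transfers them to the conditioned sum, which is distributed as $\epsilon^3(D_{m,n}-n^2/(2(m-n)))$.
\end{proof}

\end{document}
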